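# A Priori Convergence of the Natural Primal-Dual Hybrid Gradient Algorithm for Deep Neural Networks on Linear and Semilinear Elliptic Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Natural Primal-Dual Hybrid Gradient (NPDG) algorithm of Liu, Osher and Li solves a partial differential equation (PDE) by training a solution network against test networks. Its existing analysis treats the time-continuous limit for linear equations, and is *a priori* only when the networks are replaced by linear combinations of fixed basis functions. We prove an *a priori* theorem for the time-discrete algorithm with wide tanh networks of any depth, Monte Carlo batches, and undamped Gram systems solved by MINRES up to a tolerance. The theorem covers nonsymmetric linear and monotone semilinear elliptic equations. With high probability, the $H^1$ error is at most $C\rho^n+\varepsilon$ at every iteration $n$, where $C$ and $\rho<1$ depend neither on the networks nor on the prescribed accuracy $\varepsilon$. For smooth problems and a heavy-tailed initialization, a width and a batch size polynomial in $1/\varepsilon$ suffice.

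**Keywords:** Adversarial training; Primal-dual methods; Natural gradient; MINRES; Semilinear elliptic equations; A priori error bounds.

## 1 Introduction

Neural networks give mesh-free approximations of solutions to PDEs. In the weak adversarial approach (Zang et al., 2020), both the solution and the test function are networks, so training is a nonconvex–nonconcave saddle point problem. Liu, Osher and Li (2026) proposed the NPDG algorithm for this problem. It combines the primal-dual hybrid gradient method (Chambolle and Pock, 2011) with natural gradients, which are estimated from random batches and computed by MINRES (Paige and Saunders, 1975).

Their theory concerns the time-continuous NPDG flow for linear equations, with exact integrals and pseudo-inverses. For networks, their Theorems 7 and 8 involve approximation errors of the tangent spaces along the unknown trajectory. Their Corollary 9 gives the *a priori* bound
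$$\|u_{\theta_t}-u_*\|\le C_0e^{-ct}+C\big(\sqrt{\mathcal E_u}+\sqrt{\mathcal E_{\nabla\varphi}}+\sqrt{\mathcal E_\psi}\big)$$
for linear combinations of fixed basis functions, where the last three terms are approximation errors of the bases. It requires a symmetric operator, a large boundary weight, and a test space containing the elliptic projections of the primal basis. They leave the time-discrete algorithm and nonlinear equations as open problems.

We address both problems, and do so for neural networks. Consider
$$\mathcal Lu+\mathcal N(u)=f\ \text{ on }\Omega,\qquad u=g\ \text{ on }\Gamma=\partial\Omega,\tag{1}$$
where $\mathcal L$ is a linear elliptic operator and $\mathcal N$ is nondecreasing. Fix $\varepsilon>0$. Our main result, Theorem 5, states that for small tolerances, wide networks and large batches, the iterates satisfy, with high probability,
$$\|u_{\theta^n}-u_*\|_{H^1(\Omega)}+\|u_{\theta^n}-g\|_{H^1(\Gamma)}\le C\rho^n+\varepsilon\qquad\text{for all }n\ge0 .$$
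No assumption is made on the trajectory or on the eigenvalues of the Gram matrices.

The proof rests on the stopping rule of MINRES. If the solver stops at residual $\delta$, the length of each parameter update is at most $C/\delta$ times the resulting decrease of a Lyapunov functional. The whole training path therefore has length $O(1/\delta)$, regardless of the width and the number of iterations. Errors caused by sampling and by the nonlinearity of the networks are proportional to the length of the update, so the same decrease absorbs them.

### 1.1 Related references

Among adversarial solvers, Benny-Chacko et al. (2025) analyze inexact Uzawa iterations for linear problems. They either assume a relative accuracy of the updates or take gradient steps in function space. Zhu et al. (2024) obtain sublinear rates for mean-field gradient descent–ascent. Feischl et al. (2024) bound the error of damped natural gradient dynamics by defects along the trajectory.

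More is known when a single network is trained. Xu et al. (2024) prove convergence of natural gradient descent for the empirical loss of two-layer physics-informed networks. Jiao et al. (2024) give an error analysis of the deep Ritz method that includes training. Sirignano, Spiliopoulos and Cohen (2026) treat clipped gradient flow for semilinear equations and wide networks. Closest to our setting, Riedl, Sirignano and Spiliopoulos (2026) study damped Newton and Gauss–Newton methods for linear equations, with one hidden layer and exact integrals. They identify the infinite-width limit over a fixed number of steps, prove its convergence, and obtain geometric rates on finitely many modes.

We use several known ideas. The regularizing effect of stopping a Krylov method is classical (Hanke, 1995), and the MINRES identities below appear in Fong and Saunders (2012) and Liu and Roosta (2022). Our Lyapunov functional has the "objective plus dual gap" form of Yang, Kiyavash and He (2020). The networks operate in the lazy regime (Jacot et al., 2018; Chizat et al., 2019). Our approximation argument combines the integral representation of Irie and Miyake (1988) with random feature estimates in the spirit of Bach (2017).

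The improvements over Corollary 9 of Liu, Osher and Li are as follows.

- **Models:** randomly initialized networks of any depth replace fixed bases, and no inclusion between primal and test spaces is assumed.
- **Algorithm:** fixed step sizes, random batches and inexact linear solves replace the exact flow.
- **Equations:** convection and nonlinear terms are allowed, with any positive boundary weight.

Section 2 describes the method and Section 3 states the results. Section 4 discusses their scope. The proofs are in the Appendix.

## 2 The NPDG method

### 2.1 The equation and its inf-sup formulation

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain, and let $f\in L^2(\Omega)$, $g\in H^1(\Gamma)$. The operator $\mathcal Lu=-\nabla\cdot(A\nabla u)+\mathbf b\cdot\nabla u+c_0u$ has bounded coefficients, and its bilinear form $\mathfrak a(u,\varphi)$ is coercive on $H_0^1(\Omega)$. Either $\mathcal N=0$, in which case we set $r=2$, or $\mathcal N\in C^2(\mathbb R)$ satisfies
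$$\mathcal N'\ge0,\qquad|\mathcal N''(t)|\le C(1+|t|)^{r-3},\qquad r\ge3,\qquad(d-2)r\le2d .$$
This includes linear equations in every dimension $d\ge 2$ and $\mathcal N(u)=u^3$ for $d\le4$. By the Browder–Minty theorem, (1) has a unique weak solution $u_*$.

Fix $\lambda>0$ and a bounded, symmetric, uniformly positive definite matrix field $P$. The preconditioning operators are $P^{1/2}\nabla$; Liu, Osher and Li use $P=I$ and $P=A$. We take their $H^1(\Gamma)$ boundary norm and define the Hilbert spaces
$$\mathbb X=\{u\in H^1(\Omega):u|_\Gamma\in H^1(\Gamma)\},\qquad\|u\|^2=\int_\Omega\nabla u\cdot P\nabla u+\lambda\|u\|_{H^1(\Gamma)}^2,$$
$$\mathbb Y=H_0^1(\Omega)\times H^1(\Gamma),\qquad\|(\varphi,\psi)\|^2=\int_\Omega\nabla\varphi\cdot P\nabla\varphi+\lambda\|\psi\|^2_{H^1(\Gamma)} .$$
The norm of $\mathbb X$ controls the $H^1(\Omega)$ norm. The residual $F:\mathbb X\to\mathbb Y$ is defined by
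$$\langle F(u),(\varphi,\psi)\rangle=\mathfrak a(u,\varphi)+\int_\Omega(\mathcal N(u)-f)\varphi+\lambda\langle u-g,\psi\rangle_{H^1(\Gamma)} .$$
For $\nu>0$, the method seeks the saddle point $(u_*,0)$ of
$$\mathscr E(u,\Phi)=\langle F(u),\Phi\rangle-\tfrac\nu2\|\Phi\|^2 .$$
We measure progress by
$$\mathcal I(u,\Phi)=\|F(u)\|^2+\|F(u)-\nu\Phi\|^2,\qquad\mathcal I_0=\mathcal I(0,0).$$

**Lemma 1 (Stability).** *The set $\{u:\|F(u)\|^2\le\mathcal I_0\}$ is bounded. Let $\mathcal U\subset\mathbb X$ be a closed ball containing its unit neighborhood. The map $F$ is $C^1$, and there are $L,\mu>0$ and $L'\ge0$ such that, for $u,v\in\mathcal U$ and $\Phi\in\mathbb Y$,*
$$\|F'(u)\|\le L,\qquad\|F'(u)-F'(v)\|\le L'\|u-v\|,$$
$$\|F'(u)^*\Phi\|\ge\mu\|\Phi\|,\qquad\|F(u)-F(v)\|\ge\mu\|u-v\| .$$

The proof is in Appendix A.

### 2.2 The algorithm for neural networks

A multilayer perceptron (MLP) with $\ell\ge1$ hidden layers of width $m$ is given by
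$$h^1=W^1x+b^1,\quad\Psi^l=m^{-1/2}\tanh h^l,\quad h^{l+1}=W^{l+1}\Psi^l+b^{l+1},\quad\mathrm{MLP}(x)=w_{\rm out}\cdot\Psi^\ell+b_{\rm out}.\tag{2}$$
All weights and biases are trained. They are initialized independently:

- $w_{\rm out}=0$ and $b_{\rm out}=0$;
- the entries of $W^2,\dots,W^\ell$ are standard Gaussian;
- the entries of $W^1,b^1,\dots,b^\ell$ have a continuous positive density $\pi_0$ with a finite moment of order $4(d+3)^\ell$, for example a Gaussian density.

Let $\zeta$ be a Lipschitz function that is positive in $\Omega$ and zero on $\Gamma$. We use three networks,
$$u_\theta=\mathrm{MLP}_\theta,\qquad\varphi_\eta=\zeta\,\mathrm{MLP}_\eta,\qquad\psi_\xi=\mathrm{MLP}_\xi|_\Gamma ,$$
and write $\chi=(\eta,\xi)$ and $\Phi_\chi=(\varphi_\eta,\psi_\xi)$. The preconditioner $M_p$ is the Gram matrix of the derivatives $\partial_{\theta_k}u_\theta$ in $\mathbb X$. Likewise, $M_d$ and $M_{bdd}$ are the Gram matrices of $\partial_{\eta_k}\Phi_\chi$ and $\partial_{\xi_k}\Phi_\chi$ in $\mathbb Y$.

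For a symmetric positive semidefinite matrix $M$, the $j$-th MINRES iterate $v_j$ minimizes $|w-Mv|$ over $\mathrm{span}\{w,\dots,M^{j-1}w\}$, with $v_0=0$. Let $\mathrm{MR}_\delta(M,w)$ denote the first iterate with $|w-Mv_j|\le\delta$.

Write $u_n=u_{\theta^n}$ and $\Phi_n=\Phi_{\chi^n}$. At iteration $n$, draw $N$ new independent uniform points in $\Omega$ and $N$ on $\Gamma$. A hat indicates that integrals are replaced by their unbiased estimates on this batch. With step sizes $\sigma,\tau>0$, extrapolation coefficient $\omega\ge0$ and tolerances $\delta_p,\delta_d$, the algorithm is
$$\begin{aligned}
\eta^{n+1}&=\eta^n+\sigma\,\mathrm{MR}_{\delta_d}\big(\widehat M_d(\eta^n),\nabla_\eta\widehat{\mathscr E}(u_n,\Phi_n)\big),\\
\xi^{n+1}&=\xi^n+\sigma\,\mathrm{MR}_{\delta_d}\big(\widehat M_{bdd}(\xi^n),\nabla_\xi\widehat{\mathscr E}(u_n,\Phi_n)\big),\\
\widetilde\Phi_n&=\Phi_{n+1}+\omega(\Phi_{n+1}-\Phi_n),\\
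\theta^{n+1}&=\theta^n-\tau\,\mathrm{MR}_{\delta_p}\big(\widehat M_p(\theta^n),\nabla_\theta\widehat{\mathscr E}(u_n,\widetilde\Phi_n)\big).
\end{aligned}\tag{3}$$
It terminates when all three solves of one iteration return zero, and the iterates are kept constant from then on. This is Algorithm 2 of Liu, Osher and Li, with MINRES stopped by an absolute tolerance in place of a relative tolerance and an iteration cap.

## 3 Convergence Analysis of the NPDG algorithm

### 3.1 Stopped MINRES induces approximate projections

An exact natural gradient projects the Fréchet derivative onto the tangent space. The next lemma shows that stopped MINRES does so approximately, with a controlled parameter update, even when the linear system is perturbed.

**Lemma 2.** *Let $J$ be a linear map from $\mathbb R^k$ to a Hilbert space, and let $y$ belong to that space. Assume $\|J\|\le S$ and $\|y\|\le G$ with $S,G\ge1$. Let $0<\delta\le1$ and $\kappa\le\delta^3/(128SG^4)$. Suppose $M$ is symmetric positive semidefinite, $\|M-J^*J\|\le\kappa$ and $|w-J^*y|\le\kappa$. Then $v=\mathrm{MR}_\delta(M,w)$ is well defined. With $a=v\cdot w$, and for every $p$ such that $\|p-Jv\|\le\kappa|v|$:*

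*(a) $\delta|v|\le a\le4G^2$, and $a\ge\delta^2/(2S^2)$ unless $v=0$;*

*(b) $\langle p,y\rangle\ge\frac78a$ and $\|p\|^2\le\frac98a$;*

*(c) $|J^*(y-p)|\le2\delta$;*

*(d) $\|y-p\|^2\le\|y-Jz\|^2+4\delta|z|+2\delta$ for all $z\in\mathbb R^k$.*

The proof is in Appendix B. In view of (d), we define the approximation error
$$\mathrm{err}_\delta(y\mid J)=\min_z\big(\|y-Jz\|^2+6\delta(1+|z|)\big)^{1/2},$$
which is 1-Lipschitz in $y$.

### 3.2 Convergence for general parametrizations

Let $\lambda,\nu>0$ and $\omega\ge0$ be arbitrary. Put $s=\sigma\nu$, $\beta=2+\omega$ and $G=\max\{1,\sqrt{\mathcal I_0},2\beta L\sqrt{\mathcal I_0}/\nu\}$. In Sections 3.2 and 3.3 we assume
$$s\le1,\qquad\tau\le\min\Big\{\frac1{2G},\ \frac{\nu}{4\beta^2L^2/s+2L'\sqrt{\mathcal I_0}}\Big\},\tag{4}$$
and we set
$$\rho=\Big(1-\frac18\min\Big\{\frac{\tau\mu^2}{\nu},\frac s{\beta^2}\Big\}\Big)^{1/2}<1 .$$
None of these quantities involves the networks.

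**Lemma 3 (Descent).** *Let $\mathcal I(u,\Phi)\le\mathcal I_0$ and $D=F(u)-\nu\Phi$. Suppose $q\in\mathbb Y$ and $b\ge0$ satisfy $\langle q,D\rangle\ge\frac78b$ and $\|q\|^2\le\frac98b$. Put $\widetilde\Phi=\Phi+(1+\omega)\sigma q$ and $Z=F'(u)^*\widetilde\Phi$. Then $\|D\|$, $\|D-q\|$ and $\|Z\|$ are at most $G$.*

*If moreover $p\in\mathbb X$ and $a\ge0$ satisfy $\langle p,Z\rangle\ge\frac78a$, $\|p\|^2\le\frac98a$ and*
$$|\langle F'(u)p,D-q\rangle|\le\nu a/8,\tag{5}$$
*then*
$$\mathcal I(u-\tau p,\Phi+\sigma q)\le\mathcal I(u,\Phi)-\tfrac14(sb+\tau\nu a).\tag{6}$$

The choice $q=D$, $p=Z$ gives the primal-dual iteration in function space. Started from $(0,0)$, it produces deterministic sequences $\bar u_j,\bar\Phi_j,\bar D_j,\bar Z_j$.

Now let $u_\theta,\varphi_\eta,\psi_\xi$ be any $C^1$ parametrizations that vanish at the initial parameters. Denote the Jacobians of $u_\theta$ and $\Phi_\chi$ *at initialization* by $J_p$ and $J_d$, and define
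$$\mathcal E=\sup_{j\ge0}\max\big\{\mathrm{err}_{\delta_p}(\bar Z_j\mid J_p),\ \mathrm{err}_{\delta_d}(\bar D_j\mid J_d)\big\}.$$
This number does not depend on the training trajectory. For the iterates of (3), write $D_n=F(u_n)-\nu\Phi_n$ and $Z_n=F'(u_n)^*\widetilde\Phi_n$.

**Theorem 4 (Convergence for general parametrizations).** *There are constants $c_*,\vartheta\in(0,1)$ and $R_*,C_*\ge1$, depending only on the equation and on $P,\lambda,\nu,\omega,\sigma,\tau$, with the following property. Let $\|J_p\|,\|J_d\|\le S$ with $S\ge1$, let $0<\delta_d\le\delta_p\le1$, and set*
$$R=R_*/\delta_d,\qquad\kappa=c_*\delta_d^3/S,\qquad n_*=\lceil R_*S^2/\delta_d^2\rceil .$$
*Assume the following.*

*(H1) Within distance $R$ of the initial parameters, the Jacobians differ from $J_p$ and $J_d$ by at most $\kappa$.*

*(H2) Whenever a solve at an iteration $n\le n_*$ involves only parameters within distance $R$ of the initial ones, its matrix and right-hand side are within $\kappa$ of $J_p^*J_p$ and $J_p^*Z_n$ (primal solve), or of the corresponding blocks of $J_d^*J_d$ and $J_d^*D_n$ (dual solves).*

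*(H3) $\mathrm{err}_{\delta_d}(F'(u_\theta)J_pv\mid J_d)\le c_*\delta_p$ for $|v|\le1$ and $|\theta-\theta^0|\le R_*/\delta_p$.*

*Then (3) terminates at an iteration $n\le n_*$, the sequence $\mathcal I(u_n,\Phi_n)$ is nonincreasing, and*
$$\|u_n-u_*\|_{\mathbb X}\le C_*(\rho^n+\mathcal E^\vartheta)\qquad\text{for all }n\ge0 .$$

Lemma 3 and Theorem 4 are proved in Appendix C. Condition (H3) takes the place of the exact span inclusions required by Liu, Osher and Li.

### 3.3 A priori convergence for multilayer perceptrons

For the networks (2), all three hypotheses can be verified and $\mathcal E$ can be made arbitrarily small.

**Theorem 5 (A priori convergence of the NPDG algorithm).** *Consider (3) with the networks (2) of any depth and step sizes satisfying (4). Fix $\varepsilon,\alpha\in(0,1)$. Choose $\delta_p$ sufficiently small, then $\delta_d$ sufficiently small, and then $m$ and $N$ sufficiently large. With probability at least $1-\alpha$ over the initialization and the batches, the algorithm terminates and*
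$$\|u_{\theta^n}-u_*\|_{\mathbb X}\le C_*\rho^n+\varepsilon\qquad\text{for all }n\ge0 .$$
*The constants $C_*$ and $\rho$ are independent of $\varepsilon,\alpha,\ell,m,N,\delta_p,\delta_d$.*

Thus the error falls below $2\varepsilon$ within $O(\log(2/\varepsilon))$ iterations and never exceeds that level again.

**Corollary 6 (Polynomial complexity).** *Assume in addition that $\Gamma,A,\mathbf b,c_0,P,g,\zeta$ are smooth and that $\nabla\zeta\ne0$ on $\Gamma$. Assume that $\pi_0(t)\ge c(1+|t|)^{-K}$ for some $c,K>0$, as holds for a Student density with sufficiently many degrees of freedom. Then Theorem 5 holds with $\delta_p^{-1},\delta_d^{-1},m,N\le C\varepsilon^{-C}$, where $C$ is independent of $\varepsilon$.*

A MINRES solve takes at most as many steps as there are parameters. Hence the total number of arithmetic operations and function evaluations is also polynomial in $1/\varepsilon$. The proofs are in Appendices D and E.

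### 3.4 Linear combinations of basis functions

We finally record what holds in the setting of Corollary 9 of Liu, Osher and Li. Here $H^1(\Gamma)$ may be replaced by any Hilbert space that contains $g$ and embeds continuously in $H^{1/2}(\Gamma)$. The proof of Lemma 1 is unchanged. Their flow has the extrapolation term $\gamma\dot\Phi$.

**Proposition 7.** *Let $\mathcal N=0$. Let $u$ and $\Phi$ be linearly parametrized over finite-dimensional subspaces $\mathbb X_h$ and $\mathbb Y_h$, with exact integrals and pseudo-inverses. Let $\Pi$ be the orthogonal projection onto $\mathbb Y_h$, and assume $\|\Pi F'v\|\ge\mu_h\|v\|$ on $\mathbb X_h$ with $\mu_h>0$. If $(1+2\omega)\tau\sigma L^2<4-2\sigma\nu$, there are $C$ and $\rho_1<1$ such that*
$$\|u_n-u_*\|\le C\rho_1^n+(1+L/\mu_h)\,\mathrm{dist}(u_*,\mathbb X_h).$$
*The NPDG flow satisfies the same bound, with $Ce^{-ct}$ as the first term, for all $\gamma,\nu,\lambda>0$.*

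In their setting, the span inclusions say that $F'\mathbb X_h\subset\mathbb Y_h$, so one can take $\mu_h=\mu$. The conditions that $\gamma\nu<2$ and that $\lambda$ be large can therefore be removed, as can the terms $\mathcal E_{\nabla\varphi}$ and $\mathcal E_\psi$. The proof, in Appendix F, combines classical least-squares quasi-optimality with the Schur–Cohn test, which Benny-Chacko et al. (2025) use in the case $\omega=0$.

## 4 Discussions

The MINRES tolerances alone stabilize adversarial natural gradient training. The primal tolerance determines the attainable accuracy, while the smaller dual tolerance lets the test networks detect every direction in which the primal network can move. Neither affects the rate $\rho$.

The analysis has limits. It assumes exact arithmetic and uses the scaling and zero output initialization in (2), so it does not explain feature learning. The step sizes (4) are conservative. The exponent in Corollary 6 depends on the dimension and the equation, and is not meant to describe practical network sizes. We do not treat the $L^2(\Gamma)$ boundary norm or fully nonlinear equations such as the Monge–Ampère equation.

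## Appendix A. Proof of Lemma 1

We have $H^1(\Omega)\subset L^r(\Omega)$. Hölder's inequality and the bound on $\mathcal N''$ show that $F$ is $C^1$, and that $F$ and $F'$ are bounded and Lipschitz on bounded sets. Let $E:H^1(\Gamma)\to\mathbb X$ be a bounded right inverse of the trace.

Suppose $\|F(u)\|^2\le\mathcal I_0$. The second component of $F(u)$ is $u|_\Gamma-g$, so $e=E(u|_\Gamma)$ is bounded. By monotonicity of $\mathcal N$,
$$\mathfrak a(u-e,u-e)\le\langle F(u)-F(e),(u-e,0)\rangle .$$
Coercivity now bounds $u-e$, and hence $u$.

For $0\le V\in L^{r/(r-2)}(\Omega)$, define $T_V:\mathbb X\to\mathbb Y$ by
$$\langle T_Vh,(\varphi,\psi)\rangle=\mathfrak a(h,\varphi)+\int_\Omega Vh\varphi+\lambda\langle h,\psi\rangle_{H^1(\Gamma)} .$$
To solve $T_Vh=(\varphi_0,\psi_0)$, write $h=E\psi_0+h_0$ and apply the Lax–Milgram theorem to $h_0\in H_0^1(\Omega)$. This shows that $T_V$ is invertible, with $\|T_V^{-1}\|\le C(1+\|V\|_{L^{r/(r-2)}})$.

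Now $F'(u)=T_{\mathcal N'(u)}$, and $F(u)-F(v)=T_V(u-v)$ with $V=\int_0^1\mathcal N'(v+t(u-v))\,dt$. These potentials are bounded in $L^{r/(r-2)}$ for $u,v\in\mathcal U$, which gives both lower bounds. ∎

## Appendix B. Proof of Lemma 2

**The solver stops.** Let $z=(J^*J+\delta^2G^{-2}I)^{-1}J^*y$. The singular value decomposition gives $|z|\le G^2/(2\delta)$ and $|J^*y-J^*Jz|\le\delta/2$. Hence $|w-Mz|\le\delta/2+\kappa(1+|z|)\le\delta$.

Write $w=w_0+w_1$ with $w_0\in\ker M$ and $w_1\in\mathrm{Ran}\,M$. We have just shown that $|w_0|\le\delta$. For every polynomial $Q$,
$$|w-MQ(M)w|^2=|w_0|^2+|w_1-MQ(M)w_1|^2 .$$
So the MINRES polynomials are those of the positive definite system on $\mathrm{Ran}\,M$. The residual equals $w_0$ after at most $\mathrm{rank}\,M$ steps, and the solver stops no later.

**Structure of the output.** Let $v=v_j$ be the output and $\mathbf r_i=w-Mv_i$. For positive definite systems, MINRES coincides with the conjugate residual method (see Fong and Saunders, 2012). Thus, with $\mathbf d_0=w$,
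$$v_{i+1}=v_i+\frac{\mathbf r_i\cdot M\mathbf r_i}{|M\mathbf d_i|^2}\mathbf d_i,\qquad\mathbf d_{i+1}=\mathbf r_{i+1}+\frac{\mathbf r_{i+1}\cdot M\mathbf r_{i+1}}{\mathbf r_i\cdot M\mathbf r_i}\mathbf d_i\qquad(i<j).$$
The coefficients are nonnegative and do not depend on $w_0$. Therefore $v=\sum_{i<j}t_i\mathbf r_i$ with $t_i\ge0$. If $j\ge1$, then $t_0\ge w\cdot Mw/|Mw|^2\ge1/\|M\|\ge1/(2S^2)$.

For $i\le l\le j$, the minimizing property gives $\mathbf r_l\perp\mathbf r_i-\mathbf r_l$, that is, $\mathbf r_i\cdot\mathbf r_l=|\mathbf r_l|^2$. Since $\mathbf r_0=w$ and $|\mathbf r_i|>\delta$ for $i<j$,
$$a=\sum_{i<j}t_i|\mathbf r_i|^2\ge\delta|v|,\qquad a-v\cdot Mv=v\cdot\mathbf r_j\ge0 .$$
If $v\ne0$, we also get $a\ge t_0\delta^2\ge\delta^2/(2S^2)$.

**Proof of (a).** It remains to bound $a$ from above. We have $\|Jv\|^2\le a+\kappa|v|^2$, so
$$a\le G\|Jv\|+\kappa|v|\le G\sqrt a+(G\sqrt\kappa+\kappa)\,a/\delta\le G\sqrt a+a/2 .$$
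Hence $a\le4G^2$ and $|v|\le4G^2/\delta$.

**Proof of (b).** Put $e_0=\delta/(8G^2)\le1/8$. By (a) and the bound on $\kappa$,
$$|\langle p,y\rangle-a|\le(G+1)\kappa|v|\le e_0a,\qquad\|p\|^2\le a+4S\kappa|v|^2\le(1+e_0)a .$$

**Proof of (c).** We have $|J^*(y-p)|\le|\mathbf r_j|+\kappa+(1+S)\kappa|v|\le2\delta$.

**Proof of (d).** Use the identity
$$\|y-p\|^2=\langle y-p,y-Jz\rangle+z\cdot J^*(y-p)+\big(\|p\|^2-\langle p,y\rangle\big).$$
The three terms are at most $\frac12\|y-p\|^2+\frac12\|y-Jz\|^2$, $2\delta|z|$ and $2e_0a\le\delta$, respectively. ∎

## Appendix C. Proofs for general parametrizations

### C.1 Proof of Lemma 3

The hypotheses give $\|D-q\|\le\|D\|\le\sqrt{\mathcal I_0}$ and $\|q\|\le\frac97\|D\|$. Since
$$\nu\widetilde\Phi=F(u)-D+(1+\omega)sq,\tag{7}$$
we have $\nu\|\widetilde\Phi\|\le2\beta\sqrt{\mathcal I_0}$, so $\|Z\|\le G$. Similarly $\|p\|\le\frac97G$. By (4), $\tau\|p\|\le1$, and so $u-\tau p\in\mathcal U$.

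Let $D'=D-sq$ and $\Delta=F(u-\tau p)-F(u)$. Then
$$\mathcal I(u-\tau p,\Phi+\sigma q)=\|F(u)\|^2+\|D'\|^2+2\langle\Delta,F(u)+D'\rangle+2\|\Delta\|^2 .$$
Because $s\le1$, we have $\|D'\|^2\le\|D\|^2-\frac58sb$. In particular, $\|F(u)+D'\|\le\sqrt{2\mathcal I_0}$. Lemma 1 gives $\|\Delta\|\le L\tau\|p\|$ and $\|\Delta+\tau F'(u)p\|\le\frac12L'\tau^2\|p\|^2$. By (7),
$$F(u)+D'=\nu\widetilde\Phi+2(D-q)+(2-\beta s)q,\qquad|2-\beta s|\le\beta .$$
Using (5), the change in $\mathcal I$ is therefore at most
$$-\tfrac58sb-\tfrac74\tau\nu a+\tfrac12\tau\nu a+\tfrac94\tau\beta L\sqrt{ab}+\tfrac98\tau^2\big(2L^2+L'\sqrt{2\mathcal I_0}\big)a .$$
Young's inequality bounds the fourth term by $\frac38sb+\frac{27}8\tau^2\beta^2L^2a/s$. As $\beta^2/s\ge4$, the terms containing $\tau^2$ sum to at most $\tau^2(4\beta^2L^2/s+2L'\sqrt{\mathcal I_0})a$. By (4), this is at most $\tau\nu a$, which proves (6). ∎

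### C.2 Proof of Theorem 4

Take
$$c_*=\min\Big\{\frac1{128G^4},\frac\nu{8G(2+L)}\Big\},\qquad R_*=1+\frac{4\mathcal I_0}\nu+8(\sigma+\tau)G^2+\frac{8\mathcal I_0}{\min\{s,\tau\nu\}} .$$
Write
$$\theta^{n+1}=\theta^n-\tau v_n,\quad\chi^{n+1}=\chi^n+\sigma v_n',\quad u_{n+1}=u_n-\tau p_n,\quad\Phi_{n+1}=\Phi_n+\sigma q_n .$$
Let $a_n$ be the number $a$ of Lemma 2 for the primal solve, and let $b_n$ be the sum of these numbers for the two dual solves. In this proof, $C$ has the same dependencies as $C_*$.

**Step 1: descent and termination.** We show by induction that every executed iteration $n\le n_*$ satisfies (6), together with $\delta_p|v_n|\le a_n$ and $\delta_d|v_n'|\le b_n$. Suppose this holds before iteration $n$. Summing (6) gives $\mathcal I(u_n,\Phi_n)\le\mathcal I_0$ and
$$|\theta^n-\theta^0|\le\frac{4\mathcal I_0}{\nu\delta_p},\qquad|\chi^n-\chi^0|\le\frac{4\mathcal I_0}{\nu\delta_d}.\tag{8}$$

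By (H2) and $\|D_n\|\le G$, Lemma 2 applies to both dual solves. Part (a) gives $\delta_d|v_n'|\le b_n\le8G^2$, so $|\chi^{n+1}-\chi^0|\le R$. Integrating the Jacobian along the update and using (H1), each component of $q_n$ is an admissible choice of $p$ in Lemma 2. Adding the two components shows that $q_n,b_n$ satisfy the hypotheses of Lemma 3 and that
$$|J_d^*(D_n-q_n)|\le3\delta_d,\qquad\|D_n-q_n\|\le\mathrm{err}_{\delta_d}(D_n\mid J_d).\tag{9}$$

Lemma 3 now gives $\|Z_n\|\le G$, so the same argument applies to the primal solve. It yields $\delta_p|v_n|\le a_n$, $\|p_n-J_pv_n\|\le\kappa|v_n|$, the inequalities (b), and
$$\|Z_n-p_n\|\le\mathrm{err}_{\delta_p}(Z_n\mid J_p).\tag{10}$$

It remains to check (5), which is trivial if $v_n=0$. Otherwise let $y=F'(u_n)J_pv_n/|v_n|$, and let $z$ attain $\mathrm{err}_{\delta_d}(y\mid J_d)$. By (8), (9) and (H3),
$$|\langle y,D_n-q_n\rangle|\le G\|y-J_dz\|+3\delta_d|z|\le Gc_*\delta_p+\tfrac12(c_*\delta_p)^2\le2Gc_*\delta_p .$$
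Since $\kappa\le c_*\delta_p$,
$$|\langle F'(u_n)p_n,D_n-q_n\rangle|\le(2Gc_*\delta_p+LG\kappa)|v_n|\le G(2+L)c_*a_n\le\nu a_n/8 .$$
Lemma 3 completes the induction.

By Lemma 2(a), every nonterminal iteration decreases $\mathcal I$ by at least $\min\{s,\tau\nu\}\delta_d^2/(8S^2)$. Hence termination occurs at some $n\le n_*$. From then on $p_n=0$, $q_n=0$, and $D_n,Z_n$ are constant. So (9), (10) and the monotonicity of $\mathcal I$ hold for all $n$.

**Step 2: the iteration in function space.** Lemma 3 applies with $q=D$, $b=\|D\|^2$, $p=Z$ and $a=\|Z\|^2\ge\mu^2\|\widetilde\Phi\|^2$. In this case (7) gives $\mathcal I\le2\nu^2\|\widetilde\Phi\|^2+2\beta^2\|D\|^2$. Hence (6) implies
$$\mathcal I(\bar u_j,\bar\Phi_j)\le\rho^{2j}\mathcal I_0,\qquad\|\bar D_j\|+\|\bar Z_j\|\le C\rho^j .\tag{11}$$

**Step 3: comparison.** Let $e_n=\|u_n-\bar u_n\|+\|\Phi_n-\bar\Phi_n\|$. Both primal sequences lie in $\mathcal U$, and the extrapolated dual variables are bounded. Thus $\|D_n-\bar D_n\|\le Ce_n$. Using (9), (10), Lemma 1 and the Lipschitz property of $\mathrm{err}$, we obtain in turn
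$$\|q_n-\bar D_n\|\le2\|D_n-\bar D_n\|+\mathcal E,$$
$$\|Z_n-\bar Z_n\|\le C(e_n+\|q_n-\bar D_n\|),$$
$$\|p_n-\bar Z_n\|\le2\|Z_n-\bar Z_n\|+\mathcal E .$$
So $e_{n+1}\le C(e_n+\mathcal E)$. As $e_0=0$, we have $e_k\le\Lambda^k\mathcal E$ for a constant $\Lambda\ge2$.

The function $\sqrt{\mathcal I}$ is Lipschitz on $\mathcal U\times\mathbb Y$. By monotonicity and (11), for every $k\le n$,
$$\mu\|u_n-u_*\|\le\sqrt{\mathcal I(u_n,\Phi_n)}\le\sqrt{\mathcal I(u_k,\Phi_k)}\le C(\rho^k+\Lambda^k\mathcal E).$$
Let $\vartheta=\log(1/\rho)/\log(\Lambda/\rho)$. If $\mathcal E\ge1$, the theorem follows from $\mathcal I\le\mathcal I_0$. Otherwise, let $k_*$ be the largest integer with $(\Lambda/\rho)^{k_*}\mathcal E\le1$, and take $k=\min\{n,k_*\}$. Then $\Lambda^k\mathcal E\le\rho^k$ and $\rho^{k_*+1}\le\mathcal E^\vartheta$, which proves the theorem. ∎

## Appendix D. Estimates for multilayer perceptrons

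Fix a ball $\mathcal B\supset\overline\Omega$. All $C^k$ norms are taken on $\mathcal B$. For $B\ge1$, let $\mathcal P_B$ be the set of real functions
$$\phi(x)=\int_{|w|\le B}\hat\phi(w)e^{iw\cdot x}dw,\qquad\|\hat\phi\|_{L^2}\le B .$$
Let $\mathcal J_\theta v$ be the derivative of $\mathrm{MLP}_\theta$ in the parameter direction $v$.

**Lemma 8.** *For $\alpha\in(0,1)$ there are $C$ and $Q(B,t)$, deterministic and independent of $m$, such that the following hold simultaneously with probability at least $1-\alpha$.*

*(i) $\|\mathcal J_{\theta^0}v\|_{C^2}\le C|v|$ for all $v$.*

*(ii) If $1\le R\le m^{1/4}$ and $|\theta-\theta^0|\le R$, then $\|(\mathcal J_\theta-\mathcal J_{\theta^0})v\|_{C^1}\le CR^{\ell+1}m^{-1/4}|v|$.*

*(iii) If $B\ge1$, $t\in(0,1)$ and $m\ge Q(B,t)$, then for each $\phi\in\mathcal P_B$ there is $z$ with $|z|\le Q(B,t)$ and $\|\mathcal J_{\theta^0}z-\phi\|_{C^1}\le t$.*

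*If $\pi_0$ has the lower bound of Corollary 6, then $Q$ can be taken polynomial in $B/t$.*

**Proof.** *The event.* Write $\mathsf n_j^l=\tanh h_j^l$ for the neurons at initialization, and let $\mathsf H=H^{d+3}(\mathcal B)\subset C^2$. Let $\partial^\iota$ be a spatial derivative of order between $1$ and $d+3$.

For $l\ge2$ and given the earlier layers, $\partial^\iota h_j^l(x)$ is a centered Gaussian with variance $m^{-1}\sum_i|\partial^\iota\mathsf n_i^{l-1}(x)|^2$. By Jensen's inequality,
$$\mathbb E|\partial^\iota h_j^l(x)|^k\le C_k\,\mathbb E|\partial^\iota\mathsf n_1^{l-1}(x)|^k\qquad(k\ge2).$$
By the chain rule, $|\partial^\iota\mathsf n_j^l|$ is bounded by a polynomial of degree $d+3$ in the absolute values of such derivatives of $h_j^l$. Induction from the moment assumption on $\pi_0$, followed by Sobolev embedding, gives
$$\mathbb E\|\mathsf n_j^l\|_{\mathsf H}^4+\mathbb E\|\nabla h_j^l\|_\infty^4\le C .$$

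Let $\mathbb E_l$ denote expectation over one row $(w,b)$ of layer $l$, with the earlier layers fixed, and let $\mathsf n$ be the corresponding neuron. Define operators on $\mathsf H$ by $\Sigma_l=\mathbb E_l[\mathsf n\otimes\mathsf n]$ and $\widehat\Sigma_l=m^{-1}\sum_j\mathsf n_j^l\otimes\mathsf n_j^l$. Conditional independence gives $\mathbb E\|\widehat\Sigma_l-\Sigma_l\|_{\rm HS}^2\le C/m$. We also have $\mathbb E\|W^1\|\le C\sqrt m$, and the standard Gaussian bound $\mathbb E\|W^l\|\le2\sqrt m$ for $l\ge2$. By Markov's inequality, with probability at least $1-\alpha$, for all $l$,
$$\|W^l\|\le C\sqrt m,\quad\frac1m\sum_j\|\mathsf n_j^l\|_{\mathsf H}^2\le C,\quad\max_j\|\nabla h_j^l\|_\infty\le Cm^{1/4},\quad\|\widehat\Sigma_l-\Sigma_l\|\le Cm^{-1/2}.\tag{12}$$

*Proof of (i).* As $w_{\rm out}=0$ initially, only the output parameters contribute to $\mathcal J_{\theta^0}$. The claim follows from (12) and the Cauchy–Schwarz inequality.

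*Proof of (ii).* Let a dot denote differentiation along a unit vector of hidden parameters, and let $\partial$ be a first-order spatial derivative. On the ball of radius $R$, we have $\|W^l\|\le C\sqrt m$ and $|\Psi^l|\le1$. Differentiating (2) and using induction gives
$$|\dot h^l|\le C,\qquad|\dot\Psi^l|\le Cm^{-1/2},\qquad|\partial\Psi^l|\le C .$$
Let $K_l$ be the supremum of $|\partial\dot h^l|$ over this ball, all directions and $x\in\mathcal B$. Then $K_1\le1$. Integration from $\theta^0$ and (12) give $|\partial h^l|_\infty\le Cm^{1/4}+RK_l$. Moreover, with entrywise products in the first identity,
$$\sqrt m\,\partial\dot\Psi^l=\tanh''(h^l)\,\dot h^l\,\partial h^l+\tanh'(h^l)\,\partial\dot h^l,\qquad\partial\dot h^{l+1}=\dot W^{l+1}\partial\Psi^l+W^{l+1}\partial\dot\Psi^l .$$
Hence both $\sqrt m|\partial\dot\Psi^l|$ and $K_{l+1}$ are at most $C(m^{1/4}+RK_l)$. It follows that $|\dot\Psi^\ell|+|\partial\dot\Psi^\ell|\le CR^\ell m^{-1/4}$.

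The output-weight block of $\mathcal J_\theta-\mathcal J_{\theta^0}$ is $\Psi^\ell_\theta-\Psi^\ell_{\theta^0}$. Its hidden block is $w_{\rm out}\cdot\dot\Psi^\ell$, where $|w_{\rm out}|\le R$. Both satisfy the claimed bound.

*Proof of (iii).* The compact convex set $\{z\cdot\Psi^l:|z|\le1\}\subset\mathsf H$ has support function $\langle y,\widehat\Sigma_ly\rangle^{1/2}$. If $\mathsf c(w,b)$ satisfies $\mathbb E_l\mathsf c^2\le1$, then
$$\langle\mathbb E_l[\mathsf c\,\mathsf n],y\rangle\le\langle y,\Sigma_ly\rangle^{1/2}\le\langle y,\widehat\Sigma_ly\rangle^{1/2}+Cm^{-1/4}\|y\| .$$
By separation and scaling, for every square-integrable $\mathsf c$ there is $z$ with
$$|z|\le(\mathbb E_l\mathsf c^2)^{1/2},\qquad\|z\cdot\Psi^l-\mathbb E_l[\mathsf c\,\mathsf n]\|_{C^1}\le Cm^{-1/4}(\mathbb E_l\mathsf c^2)^{1/2}.\tag{13}$$
We approximate $\phi$ in the first layer and then carry the approximation through the other layers.

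Fix a smooth $\Theta:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let $c_1=\int e^{-ib}\operatorname{sech}^2b\,db=\pi/\sinh(\pi/2)$ and $k_T(b)=-c_1^{-1}\frac d{db}\big(\Theta(b/T)e^{-ib}\big)$. Integration by parts gives
$$\int k_T(b)\tanh(y+b)\,db=c_1^{-1}\int\Theta(b/T)e^{-ib}\operatorname{sech}^2(y+b)\,db=e^{iy}+O(e^{2|y|-2T}),$$
and the $y$-derivative of the remainder obeys the same bound. Take
$$\mathsf c(w,b)=\frac{\mathrm{Re}(\hat\phi(w)k_T(b))\,\mathbf 1_{|w|\le B}}{\pi_0(b)\prod_i\pi_0(w_i)},\qquad T=C(B+\log(1/t)),$$
with $C$ large. Then $\|\mathbb E_1[\mathsf c\,\mathsf n]-\phi\|_{C^1}\le t/(2\ell)$ and $\mathbb E_1\mathsf c^2\le CB^2T(\min_{|b|\le2T}\pi_0)^{-d-1}$.

Now let $l\ge2$, and suppose the preceding step has produced $z\cdot\Psi^{l-1}$ with $|z|\le Q'$. Take
$$\mathsf c(w,b)=\frac{(w\cdot z)\mathbf 1_{|b|\le T}}{2\pi_0(b)},\qquad\Xi(y)=\frac12\int_{-T}^T\tanh(y+b)\,db,$$
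with a new value of $T$. Gaussian integration by parts gives
$$\mathbb E_l[\mathsf c\,\mathsf n]=(z\cdot\Psi^{l-1})\,\mathbb E_w\,\Xi'(w\cdot\Psi^{l-1}).$$
Here $|\Xi'(y)-1|+|\Xi''(y)|\le Ce^{2|y|-2T}$, $|\Psi^{l-1}|\le1$ and $|\partial\Psi^{l-1}|\le C$. So this function is within $CQ'e^{-2T}$ of $z\cdot\Psi^{l-1}$ in $C^1$. The choice $T=C\log(2+Q'/t)$ makes the error at most $t/(2\ell)$, and $\mathbb E_l\mathsf c^2\le Q'^2T/\min_{|b|\le T}\pi_0$.

Apply (13) after each of these $\ell$ steps. The bounds on $\mathbb E_l\mathsf c^2$ are deterministic and independent of $m$. Each application therefore adds an error of at most $t/(2\ell)$ once $m\ge C t^{-4}(\mathbb E_l\mathsf c^2)^2$. The final function $z\cdot\Psi^\ell$ is the derivative of the network in the output-weight direction $z$, which proves (iii). Under the lower bound on $\pi_0$, all the bounds above are polynomial in $B/t$. ∎

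## Appendix E. Proofs of the a priori results

### E.1 Proof of Theorem 5

We work on the event where Lemma 8 holds for all three networks, chosen to have probability at least $1-\alpha/2$. On it, $\|J_p\|,\|J_d\|\le S$ for a deterministic $S\ge 1$. Constants $C$ may now depend on $\alpha,\ell,\pi_0,\zeta$, but not on $\varepsilon,\delta_p,\delta_d,m,N$.

**Step 1: density.** In a boundary chart, a function in $H^1(\Gamma)$ can be mollified in the $d-1$ flat variables. With a partition of unity, this shows that restrictions of $C_c^\infty(\mathbb R^d)$ are dense in $H^1(\Gamma)$.

If $u\in\mathbb X$ and a smooth $\phi$ is close to $u$ in $H^1(\Gamma)$, then $u-\phi$ is the sum of the small function $E((u-\phi)|_\Gamma)$ and an element of $H_0^1(\Omega)$. Hence smooth functions are dense in $\mathbb X$. For $\varphi\in C_c^\infty(\Omega)$, we have $\varphi/\zeta\in H^1(\Omega)$. So smooth multiples of $\zeta$ are dense in $H_0^1(\Omega)$.

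By Fourier truncation, $\bigcup_B\mathcal P_B$ is dense in $\mathbb X$. Likewise, the pairs $(\zeta\phi_1,\phi_2|_\Gamma)$ with $\phi_i\in\bigcup_B\mathcal P_B$ are dense in $\mathbb Y$.

Let $\mathcal K$ be a deterministic precompact subset of $\mathbb X$ or $\mathbb Y$, let $J$ be $J_p$ or $J_d$ accordingly, and let $t\in(0,1)$. A single $B$ suffices to approximate all of $\mathcal K$ within $t/4$. By Lemma 8(iii), there is a deterministic $Q_{\mathcal K}(t)$ such that, for $m\ge Q_{\mathcal K}(t)$, each $y\in\mathcal K$ is within $t/2$ of some $Jz$ with $|z|\le Q_{\mathcal K}(t)$. Consequently,
$$\sup_{y\in\mathcal K}\mathrm{err}_\delta(y\mid J)\le t\qquad\text{if }\ m\ge Q_{\mathcal K}(t)\ \text{ and }\ \delta\le\frac{t^2}{8(1+Q_{\mathcal K}(t))}.\tag{14}$$

**Step 2: the tolerances.** The sets $\{\bar Z_j\}$ and $\{\bar D_j\}$ are precompact by (11). Apply (14) to them with $t=(\varepsilon/C_*)^{1/\vartheta}$. For small $\delta_p$, any $\delta_d\le\delta_p$ and large $m$, this gives $C_*\mathcal E^\vartheta\le\varepsilon$.

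Fix such a $\delta_p$. For $m$ as in (15) below, Lemma 8(i),(ii) gives $\|u_\theta\|_\infty\le C/\delta_p$ whenever $|\theta-\theta^0|\le R_*/\delta_p$. The elements appearing in (H3) then belong to the deterministic set
$$\mathcal K_p=\{T_Vh:\ 0\le V\le C\delta_p^{2-r},\ \|h\|_{C^2}\le C\}.$$
This set is precompact in $\mathbb Y$. Indeed, bounded subsets of $C^2$ are precompact in $\mathbb X$, and $Vh$ is bounded in $L^2(\Omega)$, which embeds compactly in $H^{-1}(\Omega)$. So (14) with $t=c_*\delta_p$ gives (H3) for small $\delta_d$ and large $m$.

**Step 3: the width and the batch size.** In addition to the conditions on $m$ from (14), require
$$m\ge C_1\delta_d^{-4(\ell+r+3)},\qquad N\ge C_1\delta_d^{-(2r+6)},\tag{15}$$
with $C_1$ large. Put $\kappa_1=R^{\ell+1}m^{-1/4}$. By choosing $C_1$ large, $R^{r-1}\kappa_1$ becomes as small a multiple of $\kappa$ as we wish. Lemma 8(ii) then gives (H1).

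For (H2), consider parameters within distance $R$ of the initial ones. The networks have $C^1$ norm at most $CR$. Their parameter gradients, and the spatial derivatives of these gradients, have Euclidean norm at most $C$ at each point. Also $\|D_n\|,\|Z_n\|\le CR^{r-1}$. Hence the exactly integrated matrices and gradients differ from the reference values in (H2) by at most $CR^{r-1}\kappa_1$.

Condition on the initialization and the earlier batches. The sampled Gram matrices and dual gradients are then averages of independent terms, whose Frobenius or Euclidean norms have second moments at most $CR^{2r-2}$. Their mean square errors are therefore at most $CR^{2r-2}/N$.

The primal gradient needs more care, because $\widetilde\Phi_n$ depends on the current batch. The map $\widehat{\mathcal G}:\Phi\mapsto\nabla_\theta\widehat{\mathscr E}(u_n,\Phi)$ is linear. Let $\mathcal G$ be its exactly integrated version. By Lemma 8(ii),
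$$\widetilde\Phi_n=J_dy+\Phi',\qquad y=(1+\omega)(\chi^{n+1}-\chi^0)-\omega(\chi^n-\chi^0),$$
where $|y|\le CR$, and $\Phi'$ and its first derivatives are bounded pointwise by $CR\kappa_1$. Thus
$$|(\widehat{\mathcal G}-\mathcal G)\widetilde\Phi_n|\le CR\,\|(\widehat{\mathcal G}-\mathcal G)J_d\|_{\rm F}+CR^{r-1}\kappa_1 .$$
The matrix on the right does not involve $\chi^{n+1}$. It is a centered average of independent terms, with mean square norm at most $CR^{2r-4}/N$.

The deterministic errors total at most $\kappa/2$ when $C_1$ is large. By Chebyshev's inequality and a union bound over $n\le n_*$, (H2) fails with conditional probability at most
$$C(n_*+1)R^{2r-2}/(N\kappa^2)\le C\delta_d^{-(2r+6)}/N\le\alpha/2 .$$
Theorem 4 now gives the result. ∎

### E.2 Proof of Corollary 6

By (14), (15) and the last assertion of Lemma 8, it suffices to show that $B$ in Step 1 can be taken polynomial in $1/t$ for $\{\bar Z_j\}$ and $\{\bar D_j\}$, and polynomial in $1/(t\delta_p)$ for $\mathcal K_p$. Define
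$$\mathbb X^2=\{u\in H^2(\Omega):u|_\Gamma\in H^2(\Gamma)\},\qquad\mathbb Y^2=(H^2(\Omega)\cap H_0^1(\Omega))\times H^2(\Gamma).$$

**Approximation.** We claim that an element of norm at most $K\ge1$ in $\mathbb X^2$ or $\mathbb Y^2$ can be approximated within $t$, in $\mathbb X$ or $\mathbb Y$, with $B$ polynomial in $K/t$.

A function in $H^2(\Omega)$ or $H^2(\Gamma)$ extends boundedly to $H^2(\mathbb R^d)$. Fourier truncation at frequency $B$ leaves an error of at most $CKB^{-1/4}$ in $H^{7/4}(\mathbb R^d)$, and this norm controls that of $\mathbb X$.

For $\varphi\in H^2\cap H_0^1$ and small $e>0$, put $\varphi_e=(1-\Theta(\zeta/e))\varphi$. The Poincaré and trace inequalities in a boundary strip of width $Ce$ give $\|\varphi-\varphi_e\|_{H^1}\le Ce^{1/2}K$. Extended by zero, $\varphi_e/\zeta$ has norm at most $Ce^{-3}K$ in $H^2(\mathbb R^d)$. Taking $e$ to be a small multiple of $(t/K)^2$ and truncating $\varphi_e/\zeta$ proves the claim.

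By $H^2$ regularity for the Dirichlet problem, $\mathcal K_p$ is bounded by $C\delta_p^{2-r}$ in $\mathbb Y^2$. This settles the case of $\mathcal K_p$.

**Regularity of the iteration in function space.** The condition $(d-2)r\le2d$ gives $H^{r/(r-1)}(\Omega)\subset L^{2r-2}(\Omega)$. By interpolation,
$$\|u\|_{L^{2r-2}}^{r-1}\le C\|u\|_{H^1}^{r-2}\|u\|_{H^2}.$$
For $u$ and $\Phi=(\varphi,\psi)$ in fixed bounded subsets of $\mathbb X$ and $\mathbb Y$, it follows that
$$\|\mathcal N(u)\|_{L^2}\le C(1+\|u\|_{H^2}),\qquad\|\mathcal N'(u)\varphi\|_{L^2}\le C(1+\|u\|_{H^2}+\|\varphi\|_{H^2}).$$
Dirichlet regularity then gives $\|F(u)\|_{\mathbb Y^2}\le C(1+\|u\|_{\mathbb X^2})$.

Next let $Z=F'(u)^*\Phi$ with $u\in\mathbb X^2$ and $\Phi\in\mathbb Y^2$. Integration by parts gives $\langle Z,h\rangle=\int_\Omega f_1h+\int_\Gamma f_2h$ for $h\in\mathbb X$, where
$$\|f_1\|_{L^2(\Omega)}+\|f_2\|_{L^2(\Gamma)}\le C(1+\|u\|_{\mathbb X^2}+\|\Phi\|_{\mathbb Y^2}).$$
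Thus
$$-\nabla\cdot(P\nabla Z)=f_1\ \text{ on }\Omega,\qquad\lambda(1-\Delta_\Gamma)Z=f_2-\mathbf n\cdot P\nabla Z\ \text{ on }\Gamma .$$
The first equation places the conormal derivative in $H^{-1/2}(\Gamma)$, so the second gives $Z|_\Gamma\in H^{3/2}(\Gamma)$. The first then gives $Z\in H^2(\Omega)$, and the second gives $Z|_\Gamma\in H^2(\Gamma)$. The corresponding estimates yield $\|Z\|_{\mathbb X^2}\le C(1+\|u\|_{\mathbb X^2}+\|\Phi\|_{\mathbb Y^2})$.

The iteration in function space is bounded in $\mathbb X\times\mathbb Y$. By induction, $\|\bar Z_j\|_{\mathbb X^2}+\|\bar D_j\|_{\mathbb Y^2}\le C^{j+1}$. By (11), the terms with $j\ge C\log(2/t)$ are within $t/4$ of zero. The remaining terms have norms at most $Ct^{-C}$ in $\mathbb X^2$ or $\mathbb Y^2$, so the approximation claim applies to them. ∎

## Appendix F. Proof of Proposition 7

Let $T=\Pi F'|_{\mathbb X_h}$, and let $u_h$ minimize $\|\Pi F(u)\|$ over $\mathbb X_h$. For $v\in\mathbb X_h$, the vector $T(u_h-v)$ is the orthogonal projection of $\Pi F'(u_*-v)$ onto $\mathrm{Ran}\,T$. Hence $\mu_h\|u_h-v\|\le L\|u_*-v\|$, and
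$$\|u_h-u_*\|\le(1+L/\mu_h)\,\mathrm{dist}(u_*,\mathbb X_h).$$

Exact natural gradients are orthogonal projections, so the iteration is
$$\Phi_{n+1}=(1-\sigma\nu)\Phi_n+\sigma\Pi F(u_n),\qquad u_{n+1}=u_n-\tau T^*\widetilde\Phi_n .$$
The component of $\Phi_n$ orthogonal to $\mathrm{Ran}\,T$ does not affect $u_n$. In singular bases of $T$, the remaining component and $u_n-u_h$ decouple into homogeneous $2\times2$ systems, one for each singular value $\varsigma\in[\mu_h,L]$. With $x=\tau\sigma\varsigma^2$, the characteristic polynomial is
$$\mathsf P(z)=(z-1)(z-1+\sigma\nu)+x((1+\omega)z-\omega).$$
We have $\mathsf P(1)=x>0$, $\mathsf P(-1)=4-2\sigma\nu-(1+2\omega)x>0$ and $\mathsf P(0)<1$. So both roots lie in the open unit disc.

For the flow, the polynomial is $z^2+(\nu+\gamma\varsigma^2)z+\varsigma^2$, whose roots have negative real parts. In both cases the primal variable converges exponentially to $u_h$, uniformly for $\varsigma\in[\mu_h,L]$. ∎
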